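# Competing with the Best Shallow Tree for Euclidean Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to the best search tree can an efficient learner get? Fix $\epsilon,\delta>0$, a database of $n$ points in $\mathbb R^D$, and any query distribution whose nearest neighbor distances lie in $[1,\Delta]$. Suppose exact backtracking search costs $T$ on average in some hyperplane tree or ball tree of depth $h$, or in some KD-tree of depth $O(\log n)$ pruned by distance to its cells. From sample queries we learn, in polynomial time, a structure with space $Dn^{1+\delta}$ and expected query time $Dn^\delta T$. It returns a $(1+\epsilon)$-approximate nearest neighbor on all but an $\alpha$ fraction of queries. These bounds omit factors polynomial in $h$ and $\log(n\Delta/\alpha)$. The answers can be made exact if the tree is charged for a search radius larger by a factor $1+\epsilon$. A second theorem competes with adaptive procedures of unlimited memory, provided they make few measurements along each branch and tolerate measurement errors of $\epsilon$ times the nearest neighbor distance. The learner is improper, and the degree of its running time depends on $\epsilon$ and $\delta$.

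## 1 Introduction

A nearest neighbor (NN) data structure is usually judged on typical queries, and examples of these are often available before it is built. Cayton and Dasgupta [1] therefore proposed treating its construction as a learning problem. They bounded the gap between training and test performance, and showed experimentally that greedily trained KD-trees can be much faster than standard ones.

That leaves the optimization problem open. Generalization bounds do not say whether the trained structure is anywhere near the fastest one. Maneewongvatana and Mount [2], who introduced the greedy rule, had already noted that they did not know how to minimize their objective. We study the following task:

> Given only the database and sample queries, efficiently build a structure that is about as small and as fast as the best tree for the query distribution.

We solve it for Euclidean trees of depth $n^{o(1)}$, up to an arbitrarily small loss in the exponents. Suppose that exact search in such a tree, pruned with halfspaces, balls, or boxes with $O(\log n)$ faces, costs $n^{c}$ on average. Suppose also that NN distances vary by a factor of at most $2^{n^{o(1)}}$. Then the learned structure has query time $Dn^{c+\delta+o(1)}$ and space $Dn^{1+\delta+o(1)}$. It gives $(1+\epsilon)$-approximate answers outside an inverse polynomial fraction of the queries. The dimension is arbitrary, and nothing else is assumed about the data or the queries.

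The learner does not search for the tree. Hashing first confines the queries to balls whose radius is a constant multiple of the NN distance. Inside such a ball, a long sequence of approximate measurements can surprise a suitable predictor only a constant number of times. We use this to embed every competing search procedure in one *universal tree* of constant depth and polynomial size, which is built from the sample alone. A linear program then finds a cheap subtree.

The main difficulty is that a procedure also gains information from the measurements that cause no surprise. Dropping those measurements could let far too many queries through. We replace them with short lists of *guards*, chosen without knowing the competitor.

## 2 Related work

The closest work is by Khanna, Padaki and Waingarten [3], who also seek to compete with the best structure in a class. They assume Gaussian-like marginals, polylogarithmic dimension, and a balanced halfspace tree that routes every query to its nearest neighbor without backtracking. They obtain exact answers on most queries in time $o(nD)$. They ask about collections of trees and about classes that capture graph search.

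Our hypotheses are incomparable with theirs. We need the competitor either to backtrack or to tolerate measurement error. In return we preserve its query exponent up to $\delta$, with no condition on the marginals or the dimension. Theorem 4 covers forests and short graph searches under the tolerance condition.

Fotakis, Kalavas and Psarros [4] and Kalavas and Psarros [5] learn partition trees for range searching with a near-optimal expected number of visited nodes. That measure leaves out the work of deciding which nodes to visit, which our bounds include. Odds-on trees [6] compete with linear decision trees in fixed dimension. Learned partitions have been studied experimentally [7] and with worst-case guarantees [8]. For comparison, the worst-case tradeoff of [9] gives query time $n^{1-\Theta(\epsilon^2)}$ in near-linear space. We know of no earlier polynomial-time learner that preserves the query exponent of the best shallow KD-tree in arbitrary dimension.

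Several of our tools are borrowed.

- The hash functions are those of [10], and searching over radii follows [11].
- Adversarial tolerance comes from statistical queries [12].
- Bounding the number of surprises is the Perceptron argument [13], used much as in private query release [14]. The guards are in the spirit of weak regularity [15].
- Protocols are converted to data structures in [16], and depth reduction precedes Steiner optimization in [17].
- Lemma 8 is the rounding of Garg, Konjevod and Ravi [18], analyzed for bounded depth as in [19].
- Lemma 10 is a sample compression bound [20].

The new ingredients are Lemmas 6, 7 and 9.

## 3 Learning framework

Let $X\subset\mathbb R^D$ have $n\ge2$ points. Write $x(q)$ for the Euclidean nearest neighbor of $q$, with ties broken by index, and put $r(q)=\|q-x(q)\|$. Queries are drawn from an unknown distribution $\mathcal D$ under which $1\le r(q)\le\Delta$. We work on a real RAM with the floor function and Gaussian and uniform sampling.

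Fix constants $\epsilon,\delta\in(0,1)$ and $b\ge1$, and let $f=\lceil b\log_2 n\rceil$. A *box* is a nonempty intersection of at most $f$ axis-parallel closed halfspaces, called its *faces*.

The notation $\tilde O$ hides a polynomial in $h+\log(nF\Delta/\alpha)$. Here $h\ge1$ bounds the competitor's depth, $F$ is its redundancy (defined below, and equal to 1 for trees), and $\alpha\in(0,1)$ is the allowed failure rate. All constants and polynomial degrees may depend on $\epsilon,\delta,b$.

**Definition 1.** *A bounding tree is a rooted tree whose leaves are the points of $X$. Each internal node $v$ carries a closed halfspace, closed ball or box $G_v$ containing all the points below it. Its cost on $q$, written $\mathrm{work}_0(q)$, is the number of nodes all of whose proper ancestors $v$ satisfy $\mathrm{dist}(q,G_v)<r(q)$. Define $\mathrm{work}_\epsilon(q)$ in the same way with $(1+\epsilon)r(q)$ in place of $r(q)$.*

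Backtracking search skips the children of $v$ only when $\mathrm{dist}(q,G_v)$ is at least the best distance found so far. Whatever its order of traversal, it therefore examines at least $\mathrm{work}_0(q)$ nodes.

Taking $G_v$ to be one side of the parent's split gives the search rule of [1], with oblique splits allowed. Taking $G_v$ to be the whole cell of a KD-tree of depth at most $f$ gives the stronger rule used in [2, 21]. With one point per cell, $\mathrm{work}_0$ is then within a factor $O(f)$ of the objective of [2].

**Theorem 2.** *There is a learner that receives $X,h,\Delta,\alpha$ and $\tilde O(n^6/\alpha^5)$ sample queries, runs in expected time polynomial in $n,D,h,\log\Delta,1/\alpha$, and outputs a structure of size $\tilde O(Dn^{1+\delta})$. It can be run in either of two modes.*

*(a) Suppose some bounding tree of depth at most $h$ has $\mathbb E\,\mathrm{work}_0(q)\le T$. Then with probability at least $0.9$ over training, the structure has expected query time $\tilde O(Dn^\delta T)$ and returns a $(1+\epsilon)$-approximate nearest neighbor with probability at least $1-\alpha$ over $q\sim\mathcal D$.*

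*(b) If instead $\mathbb E\,\mathrm{work}_\epsilon(q)\le T$, the same holds with exact nearest neighbors.*

Our second class of competitors need not resemble a space partition.

**Definition 3.** *A plan is a rooted tree of finite height with three kinds of nodes.*

- *A fork has finitely many children, possibly none, all of which are explored.*
- *A probe carries a function $\psi(q)$, which is $w\cdot q$ with $\|w\|\le1$, or the distance from $q$ to a point, or the distance from $q$ to a box. It has one child for each real answer.*
- *A leaf carries an action, such as scanning a point of $X$, that is, computing its exact distance to $q$.*

*An execution assigns an answer to every probe, and so determines which nodes are reached. Its cost is the number of probes and leaves reached. It is $\tau$-accurate for $q$ if every answer is within $\tau$ of $\psi(q)$. The depth of a plan is the largest number of probes on a path.*

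For a plan whose actions are scans, let $\mathrm{cost}(q)$ be the supremum of the costs of $\epsilon r(q)$-accurate executions. Say that $q$ is *missed* if one of these executions fails to scan $x(q)$. We assume both notions are measurable. The plan has *redundancy* at most $F$ if no execution, accurate or not, scans any point more than $F$ times.

A plan pays nothing for memory or for deciding what to do next. A forest of $F$ partition trees has redundancy at most $F$. Any algorithm that adaptively requests $h$ approximate distances and then scans a set of candidates is a plan of depth $h$ and redundancy 1. This includes graph searches with $h$ distance evaluations.

**Theorem 4.** *There is a learner that receives $X,h,F,\Delta,\alpha,\beta$ and $\tilde O(n^6F^3/\alpha^5)$ sample queries, and runs in expected time polynomial in $n,D,h,F,\log\Delta,1/\alpha$. Suppose some plan of depth at most $h$ and redundancy at most $F$ has $\mathbb E\,\mathrm{cost}(q)\le T$ and miss probability at most $\beta$. Then with probability at least $0.9$ over training, the output has*

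$$\text{size }\ \tilde O(DFn^{1+\delta}/\alpha),\qquad \text{expected query time }\ \tilde O\big(Dn^\delta(T+1)/\alpha\big),$$

*and it returns the exact nearest neighbor with probability at least $1-\beta-\alpha$ over $q\sim\mathcal D$.*

Neither learner is told $T$.

## 4 Learning algorithms

Put $\zeta=\delta/4$. The sample size $m\ge n$ is fixed in Section 5 and satisfies $\log m=\tilde O(1)$. Sample queries are counted with multiplicity.

### 4.1 Hashing into balls

Let $\kappa=\lceil4/\zeta\rceil$, $C=2\kappa$ and $k=\lceil2\log_2n\rceil+2$. A *table of scale $s$* partitions space by the $k$ values

$$\left\lfloor\frac{a_i\cdot y+b_i}{\kappa s}\right\rfloor,$$

where the $a_i$ are standard Gaussian vectors and the $b_i$ are uniform in $[0,\kappa s)$, all independent. This is a rectilinear cell structure in the terminology of [1].

Each cell that meets $X$ stores one of its database points as an *anchor*. A point $y$ *enters* a cell if it lies in the cell and is within $Cs$ of the anchor. A pair $(y,x)$ with $x\in X$ is *served* if $y$ enters a cell containing $x$.

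**Lemma 5.** *If $\|y-x\|\le s$, a table of scale $s$ serves $(y,x)$ with probability at least $n^{-\zeta}/4$.*

*Proof.* One projection separates the pair with probability at most $1/\kappa$. They therefore share a cell with probability at least $P=4^{-k/\kappa}\ge n^{-\zeta}/2$.

A point farther than $Cs$ from $y$ agrees with it in one projection with probability at most $\Pr[|\mathcal N(0,1)|<1/2]<1/2$. So some such database point shares the cell of $y$ with probability at most $n2^{-k}\le2^{-k/2}/2\le P/2$. If $x$ shares the cell and no such point does, the pair is served. $\square$

We use $J=\tilde O(n^\zeta)$ independent tables per scale. With probability $0.99$, this serves every pair in a given list of $m^{O(1)}$ close pairs chosen independently of the tables. Finding the cells that a point enters at one scale takes time $\tilde O(Dn^\zeta)$.

### 4.2 Tests

In this subsection and the next, fix a ball with center $a$ and radius $\rho$, and a list $Q$ of at most $m$ queries in it. Fix a constant $\sigma\in(0,1)$ and put $\tau=\sigma\rho$. We construct polynomially many yes/no tests that can stand in for all probes of tolerance $\tau$.

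Write $p=(q-a)/\rho$. Let $g=\sigma/(16\sqrt f)$ and $A=\lceil256/\sigma^2\rceil$. Obtain $\bar p$ by rounding each coordinate of $p$ toward zero to a multiple of $g$. The integer vector $\bar p/g$ has squared norm at most $Af$, and hence $\ell_1$ norm at most $Af$.

Call coordinate $j$ *tall* for $q$ if $|\bar p_j|>Kg$. There are at most $Af/K^2$ tall coordinates. Since $f=O(\log n)$, we can choose the integer constant $K$ so large that

$$N_2:=(2e^2K^4)^{Af/K^2}\quad\text{satisfies}\quad N_2^{2A}\le n^\zeta. \tag{1}$$

Let $p^{\rm lo}$ be $\bar p$ with its tall coordinates set to zero. Define

$$u(q)=\frac1{\sqrt3}\Big(p,\ \|p\|^2,\ \sum_{j:\,p^{\rm lo}_j\ne0}g\,e_{j,\,p^{\rm lo}_j}\Big),$$

where the vectors $e_{j,y}$, for $j\le D$ and $y\in\{\pm g,\dots,\pm Kg\}$, are orthonormal. Then $u(q)$ has $O(D)$ coordinates and norm at most 1.

Set $\gamma=\sigma^2/(1536K^3)$ and $L_1=\lceil\gamma^{-2}\rceil$. Let $W$ contain every vector obtainable from $0$ by at most $L_1$ steps of the following form: add $\pm\gamma u(q)$ for some $q\in Q$, then project onto the unit ball. Thus $W=-W$ and $|W|\le(2m+1)^{L_1}$.

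A *state* $z$ is a sequence of tests, each available after its predecessors. Two kinds of test are available at $z$.

1. **Linear tests.** Let $\mu_z$ be $\gamma$ times the sum of the vectors of the linear tests in $z$. For each $w\in W$ there is a test with vector $w$, which $q$ passes if $w\cdot(u(q)-\mu_z)>\gamma$.

2. **Sparse tests.** Take $q_0\in Q$ and a set $I$ of its tall coordinates with $\sum_{j\in I}\bar p_j(q_0)^2>(\sigma/16)^2$. Require $I$ to be disjoint from the set $I_z$ of coordinates used by sparse tests in $z$. The query $q$ passes if $\bar p(q)$ agrees with $\bar p(q_0)$ on $I$. Tests with the same coordinates and values are identified.

Put $N_1=2$ and $L=L_1+A$.

**Lemma 6.** *(i) If a query in the ball passes all tests of $z$, then $z$ has at most $L_1$ linear tests and at most $A$ sparse tests.*

*(ii) For every probe $\psi$ and state $z$ there is a family of available tests, at most $N_i$ of kind $i$, with the following property. If $q,q'\in Q$ pass all tests of $z$ and none in the family, then $|\psi(q)-\psi(q')|\le\tau/2$.*

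We call this family the *witnesses* of $\psi$ at $z$, and fix an ordering of it.

*Proof.* (i) If $\|w\|\le1$ and $w\cdot(u-\mu)>\gamma$, then

$$\|u-\mu-\gamma w\|^2<\|u-\mu\|^2-\gamma^2. \tag{2}$$

This bounds the number of linear tests. The sparse tests occupy disjoint coordinates, and each accounts for more than $(\sigma/16)^2$ of $\|\bar p\|^2\le1$.

(ii) For each unit vector $w^*$ there is $w\in W$ with $|(w^*-w)\cdot u(q)|\le\gamma$ for all $q\in Q$. To find it, start at $0$ and take a correcting step whenever some $q$ violates this inequality. By the calculation in (2), each step reduces $\|w^*-w\|^2$ by more than $\gamma^2$, and projection does not increase it.

Now take any nonzero vector $\omega$ and approximate $\omega/\|\omega\|$ in this way. Sample queries that fail both tests $\pm w$ satisfy

$$|\omega\cdot(u(q)-u(q'))|\le4\gamma\|\omega\|. \tag{3}$$

For an inner product probe, this bounds the variation by $4\sqrt3\gamma\rho\le\tau/2$.

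For distances we use a consequence of (3). Suppose that, on the queries under consideration, a function $E\ge0$ stays within 1 of a constant $E_0\ge0$, and

$$E(q)^2=\text{const}+\omega\cdot u(q),\qquad\|\omega\|\le6K^3(1+E_0). \tag{4}$$

Then two witnesses give $|E(q)^2-E(q')^2|\le\xi(1+E_0)$, where $\xi=\sigma^2/64$. If $E_0\le2$, this implies $|E(q)-E(q')|\le\sqrt{3\xi}$. Otherwise $E(q)+E(q')\ge\frac23(1+E_0)$, so the difference is at most $3\xi/2$. In both cases it is at most $\sigma/4$.

For the distance to a point with normalized position $c$, take $E=\|p-c\|$ and $E_0=\|c\|$. Then (4) holds with $\omega=\sqrt3(-2c,1,0)$.

Finally, let $G$ be a box in normalized coordinates, constraining the coordinate set $I_G$. Take as witnesses all available sparse tests with $I\subseteq I_G$. Counting integer vectors by support, signs and magnitudes bounds their number by

$$\sum_{i\le Af/K^2}\binom fi2^i\binom{Af}i\le N_2.$$

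Suppose $q\in Q$ passes the tests of $z$ and none of these witnesses. Its tall coordinates in $I_G\setminus I_z$ have norm at most $\sigma/16$, since otherwise they would define a witness that $q$ passes. Let $\tilde p$ equal $\bar p$ on $I_z$ and $p^{\rm lo}$ elsewhere. On $I_G$, the vectors $p$ and $\tilde p$ differ in norm by at most $g\sqrt f+\sigma/16=\sigma/8$.

Put $E=\mathrm{dist}(\tilde p,G)$ and $E_0=\mathrm{dist}(0,G)$. Let $\phi_j(y)$ be the squared distance from $y$ to the $j$th interval of $G$. The values on $I_z$ are fixed by $z$, and $p^{\rm lo}$ vanishes there, so

$$E^2=\text{const}+\sum_{j\in I_G}\big(\phi_j(p^{\rm lo}_j)-\phi_j(0)\big).$$

This has the form (4), with entries $\omega_{j,y}=\sqrt3(\phi_j(y)-\phi_j(0))/g$. Each entry is at most $\sqrt3K(2\sqrt{\phi_j(0)}+Kg)$ in absolute value. Hence

$$\|\omega\|\le\sqrt{6K}\,K(2E_0+K)\le6K^3(1+E_0).$$

Two linear witnesses now limit the variation of $E$ to $\sigma/4$. The variation of $\mathrm{dist}(p,G)$ is then at most $\sigma/4+2\cdot\sigma/8=\sigma/2$. $\square$

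### 4.3 The universal tree

We arrange states in a tree. Each state $z$ has a region $R_z$, and the region of the empty state is the whole ball. A finite set of actions is given.

**procedure** EXPAND($z$)

1. Set $R_z^\circ=R_z$ and start an empty list of *guards*.
2. While some available test, of kind $i$, is passed by more than $|Q\cap R_z^\circ|/(4hN_i)$ queries of $Q\cap R_z^\circ$, append it to the guards and remove from $R_z^\circ$ all points that pass it.
3. Give $z$ one child per guard. Its region is the set removed by that guard.
4. Give $z$ one child per other available test. Its region is the part of $R_z^\circ$ that passes the test.
5. Give $z$ one leaf per action.
6. Discard the children from steps 3 and 4 whose regions contain no query of $Q$, and expand the rest.

We call the final set $R_z^\circ$ the *core* of $z$. Each guard of kind $i$ shrinks the remaining sample by a factor $1-1/(4hN_i)$. So there are $O(hN_i\log m)=\tilde O(n^\zeta)$ such guards. By Lemma 6(i), every path has at most $L+2$ nodes. The tree can thus be built in time polynomial in $m$, $D$, $h$ and the number of actions.

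A *subtree* is a set of nodes closed under taking parents. It is stored with the full guard list of each of its states, and searched as follows.

**procedure** SEARCH($q,z$)

1. If $q$ passes a guard of $z$, search the child of the first such guard, if that child is present, and return.
2. Otherwise perform all actions present at $z$. Evaluate the tests of all non-guard children present, and search those whose tests are passed.

Say that a query in the ball *touches* the root, each guard child whose region contains it, and each non-guard child or action leaf of a state whose core contains it. Apart from its action, a node needs $\tilde O(Dn^\zeta)$ space, and the same time per touch.

The *weight* of a node is the number of queries in $Q$ that touch it. This does not depend on the subtree chosen, so weights are additive.

Now give each $q\in Q$ a set $\mathcal A(q)$ of acceptable actions. A subtree *covers* $q$ if it contains an acceptable action leaf that $q$ touches. A plan is *safe* for $q$ if every $\tau$-accurate execution reaches an acceptable action.

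**Lemma 7 (simulation).** *Take a plan of depth at most $h$. Suppose its $\tau$-accurate executions on $q$ cost at most $c(q)$, and that no execution reaches more than $N$ leaves with actions in $\bigcup_q\mathcal A(q)$. Then some subtree covers every $q\in Q$ for which the plan is safe, and has*

$$\tilde O(n^\zeta N)\ \text{ nodes}\qquad\text{and}\qquad\text{weight }\ \tilde O(n^\zeta)\sum_{q\in Q}(1+c(q)).$$

*Proof.* Call a plan node safe for $q$ if the plan rooted there is safe. A safe fork has a safe child, because otherwise failing executions of its children could be combined. At a safe probe, every $\tau$-accurate answer leads to a safe child.

*The walk.* For each $q$ with a safe root, we walk down the plan while maintaining a state $z$ with $q\in R_z$. To *settle*, repeat the following until neither case applies.

- If $q\notin R_z^\circ$, move to the guard child containing $q$.
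- Otherwise, if $q$ passes a witness at $z$ of a probe met so far on the walk, move to the child for that witness.

Begin by settling from the empty state. At a fork, go to a safe child. At a probe $\psi$, count it as met and settle. Then answer $\psi(q_0)$, where $q_0$ is the first query of $Q\cap R_z$ that passes no witness of $\psi$ at $z$. Such a query exists because $q$ qualifies. By Lemma 6, the answer is within $\tau/2$ of $\psi(q)$, so the walk stays safe.

The walk ends at an acceptable action, with $q\in R_z^\circ$. Select the corresponding action leaf of $z$, together with its ancestors. The union of these paths covers all the required queries.

*Patterns.* Record each move by the number of probes met when it was made, its kind, and a label. The label is either an index among the guards of that kind, or the position of a probe on the walk together with an index among its witnesses of that kind. A *pattern* is a sequence of such records. There are at most $L$ moves, of which at most $A$ are sparse. So the number of patterns is at most

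$$M=\big(O(h^2\log m)\big)^{L}N_2^A,\qquad\text{and}\qquad M^2=\tilde O(n^\zeta)\ \text{ by (1)}.$$

A pattern $\pi$ defines an execution $E_\pi$ of the entire plan. Consider a probe $v$ that is the $i$th on its path. Using the probes on that path, replay the moves of $\pi$ made with at most $i$ probes met. Then answer by the rule above, which depends only on the probe and the resulting state. If the replay or the answer is undefined, answer 0.

Call $(v,\pi)$ a *visit* if $v$ is a probe or leaf at which some walk arrives with pattern $\pi$. The pair determines the state $z(v,\pi)$ on arrival. The answers given above $v$ on that walk are those of $E_\pi$, so $E_\pi$ reaches $v$.

*Size.* A selected path is determined by the last visit of its walk. For each $\pi$ there are at most $N$ such visits. The subtree therefore has at most $(L+2)MN$ nodes.

*Weight.* Fix a visit $(v,\pi)$ made by $q$, and write $z=z(v,\pi)$. Since the walk had settled, $q\in R_z^\circ$ and $q$ passes no witness at $z$ of any probe strictly above $v$. Call $q'\in Q\cap R_z^\circ$ *typical* for the visit if it also passes none of these witnesses. By the stopping rule for guards, the fraction that is not typical is at most

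$$\sum_{i=1}^2\frac{hN_i}{4hN_i}=\frac12.$$

For typical $q'$ and each probe $\psi$ strictly above $v$, Lemma 6 gives $|\psi(q')-\psi(q)|\le\tau/2$. The answers of $E_\pi$ above $v$ are therefore $\tau$-accurate for $q'$.

Now fix $\pi$ and $q'$. Replace each answer of $E_\pi$ that is inaccurate for $q'$ by the true value. The resulting execution is accurate, and it reaches every $v$ such that $q'$ is typical for the visit $(v,\pi)$. There are thus at most $c(q')$ such nodes $v$. Double counting gives

$$\sum_{v:\,(v,\pi)\text{ a visit}}|Q\cap R^\circ_{z(v,\pi)}|\le2\sum_{q'\in Q}c(q').$$

The initial settling contributes at most $M$ nodes, including the root, each of weight at most $|Q|$. While processing a given visit $(v,\pi)$, all walks together add at most $M$ nodes. The first step out of $z(v,\pi)$ is never to a guard child, so each of these nodes is touched only by queries in $R^\circ_{z(v,\pi)}$. Summing over visits bounds the weight by $M|Q|+2M^2\sum_qc(q)$. $\square$

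### 4.4 Selecting a subtree

We will have a forest of universal trees, one per hash cell. Each query to be covered defines a *group*, consisting of the acceptable leaves it touches.

**Lemma 8.** *Take a weighted forest with at most $L+2$ nodes per path and $m'\le m$ groups. Suppose a union of subtrees with at most $S_0$ nodes and weight $V$ meets at least $(1-\beta_0)m'$ groups. Given $S_0$, $\beta_0$ and $\alpha_0\in(0,1)$, one can find in expected polynomial time a union that meets at least $(1-\beta_0-\alpha_0)m'$ groups, with $O(S_0\log m/\alpha_0)$ nodes and weight $O(V\log m/\alpha_0)$. If $\beta_0=0$, all groups can be met, without the factors $1/\alpha_0$.*

*Proof.* Add a virtual root with $y_{\rm root}=1$. Use variables $0\le y_v\le y_{\mathrm{parent}(v)}$, and variables $\varphi_{iw}\ge0$ for the nodes $w$ of group $i$. Put $\varphi_i=\sum_w\varphi_{iw}$. Minimize $\sum_v\mathrm{weight}(v)y_v$ subject to

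$$\sum_{v\ne\rm root}y_v\le S_0,\qquad\sum_i\varphi_i\ge(1-\beta_0)m',\qquad\sum_{w\text{ at or below }v}\varphi_{iw}\le y_v\quad\text{for all }i,v.$$

The optimum is at most $V$. Since $\varphi_i\le1$, at least $(1-\beta_0-\alpha_0)m'$ groups have $\varphi_i\ge\alpha_0$. If $\beta_0=0$, all have $\varphi_i=1$, and we use threshold $\alpha_0=1$ below.

Delete nodes with $y_v=0$. Starting at the root, keep each child $v$ of a kept node independently with probability $y_v/y_{\mathrm{parent}(v)}$. Let $Z_i=\sum_{w\text{ kept}}\varphi_{iw}/y_w$. Then $\mathbb EZ_i=\varphi_i$. Grouping pairs by their lowest common ancestor gives

$$\mathbb EZ_i^2=\sum_{w,w'}\frac{\varphi_{iw}\varphi_{iw'}}{y_{\mathrm{lca}(w,w')}}\le(L+3)\varphi_i.$$

So group $i$ is met with probability at least $\varphi_i/(L+3)$.

Take the union of $\lceil(L+3)\ln(4m)/\alpha_0\rceil$ independent trials. With probability at least $3/4$, it meets every group with $\varphi_i\ge\alpha_0$. By Markov's inequality, each of the size and weight bounds holds with probability at least $3/4$. Repeat until all three conditions hold. $\square$

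If the linear program is infeasible, the learner uses the empty forest.

### 4.5 Jumps

An exact tree search can depend on arbitrarily fine comparisons between $\mathrm{dist}(q,G_v)$ and $r(q)$. Tolerant probes cannot reproduce these. We will instead prune slightly more than the tree does. If this discards the region containing $x(q)$, convexity nearly determines where $x(q)$ is, and we can go there directly.

**Lemma 9.** *Fix a constant $\theta\in(0,1/9]$ and a radius $t$. From the sample one can construct $m^{O(1)}$ maps $\mathbb R^D\to\mathbb R^D$, called jumps. Each takes $O(D)$ time and space, and is specified by $O(1)$ sample indices and $O(\log n)$ further bits. They have the following property.*

*Let $G$ be a halfspace, ball or box. Let $Q'$ be a set of sample queries in a ball of radius $Ct$, each satisfying*

$$x(q)\in G,\qquad r(q)\le t,\qquad\mathrm{dist}(q,G)>(1-3\theta)t.$$

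*Then there are at most $n^\zeta$ jumps such that each $q\in Q'$ is sent by one of them to within $8\sqrt\theta\,t$ of $x(q)$.*

*Proof.* Assume $Q'$ is nonempty, and let $P(q)$ be the projection of $q$ onto $G$. By convexity,

$$\|x(q)-P(q)\|^2\le r(q)^2-\mathrm{dist}(q,G)^2\le6\theta t^2. \tag{5}$$

*Halfspaces and balls.* Include all maps $q\mapsto x(q_0)+\nu(q-q_0)$, where $q_0$ is a sample query and $\nu\in[0,1]$ is a multiple of $\sqrt\theta/(2C)$.

For a halfspace with inward unit normal $w$, put $\Psi(q)=q+tw$. For a ball with center $c$ and radius $s$, put $\Psi(q)=c+\frac{s}{s+t}(q-c)$. In both cases $\|\Psi(q)-P(q)\|\le3\theta t$ on $Q'$. Also $\Psi(q)-\Psi(q_0)=\nu(q-q_0)$ for a fixed $\nu\in[0,1]$.

Choose any $q_0\in Q'$ and round $\nu$ down to the grid. On $Q'$, this single jump has error at most $2(\sqrt{6\theta}+3\theta)t+\sqrt\theta\,t\le8\sqrt\theta\,t$.

*Boxes.* Put $g'=t\sqrt{\theta/f}$. A sample query with $r(q)\le t$ has at most $f/\theta$ *moving* coordinates, meaning those with $|x(q)_j-q_j|>g'$.

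Let $\mathcal S(q)$ consist of all sets of at most $f$ faces that lie on distinct moving coordinates, at positions that are multiples of $g'$, with the vector of positions within $2t$ of the corresponding coordinates of $q$. There are at most $3^{f/\theta}$ choices of coordinates and orientations. For each there are $2^{O(f)}$ choices of positions, since these lie within $\ell_1$ distance $O(f)$ of $q$ in grid units. Hence $|\mathcal S(q)|=n^{O(1)}$.

Choose an integer constant $\ell$ with $(e\ell)^{f/\ell}\le n^\zeta$. Include as a jump the projection onto every box whose faces form a union of at most $\ell+1$ members of $\bigcup_q\mathcal S(q)$.

We may assume $G$ has at most one upper and one lower face per coordinate. For $q\in Q'$, let $H(q)$ be the set of faces of $G$ that $q$ violates on moving coordinates. Rounded outward to the grid, $H(q)$ belongs to $\mathcal S(q)$.

Start with $H_0=\emptyset$. While some $H(q)$ has more than $f/\ell$ faces outside $H_0$, add it to $H_0$. This happens at most $\ell$ times. Assign to $q$ the projection onto the box formed by the outward-rounded faces of $H_0\cup H(q)$. This is a jump, and the number of distinct jumps assigned is at most $\sum_{i\le f/\ell}\binom fi\le n^\zeta$.

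Let $y$ be the image of $q$. There are three cases for a coordinate $j$.

- If $q$ violates no face of $G$ on $j$, then $y_j=P(q)_j$.
- If it violates a retained face, then $|y_j-P(q)_j|\le g'$.
- If it violates an omitted face, then $y_j=q_j$ and $j$ is not moving, so $|y_j-x(q)_j|\le g'$.

The last two cases occur on at most $f$ coordinates. By (5), $\|y-x(q)\|\le(\sqrt6+1)\sqrt\theta\,t$. $\square$

## 5 Generalization theory

The learned structure has a short description even when the competitor has none. A linear test is specified by a constant number of signed sample indices and the path above it. A sparse test is specified by a sample index and a subset of $O(\log n)$ tall coordinates. Lemma 9 describes the jumps.

Hence, given $X$ and the tables, a structure with at most $S$ nodes is specified by a string of $B=\tilde O(Sn^\zeta)$ bits together with the sample queries that the string names.

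**Lemma 10.** *Fix $X$ and the tables, and let $S$ and $B$ be bounds fixed in advance. There is an absolute constant $c_0$ such that, if $m\ge c_0BS^2/\alpha^2$, then with probability at least $0.98$ every such structure satisfies both of the following.*

- *Its failure probability exceeds its failure rate on the sample by at most $\alpha/3$.*
- *Its expected number of touched nodes exceeds its sample average by at most 1.*

*Proof.* Both the failure indicator and the number of touched nodes divided by $S$ lie in $[0,1]$. Fix a string, interpreting invalid descriptions as the empty forest, and condition on the at most $B$ queries it names. The remaining queries are independent of the structure, so Hoeffding's inequality applies to them.

Take a union bound over the two losses and the fewer than $2^{B+1}$ strings. This gives deviation $O(\sqrt{B/m})$. Restoring the named queries changes an average by at most $B/m$. For large $c_0$, the total is at most $\alpha/(3S)$. $\square$

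Both constructions below enforce $S=\tilde O(Fn^{1+3\zeta}/\alpha)$. This bound depends on $m$ only through powers of $\log m$. Since $3+10\zeta<6$, a choice of $m=\tilde O(n^6F^3/\alpha^5)$ suffices. It does not depend on $D$.

## 6 Performance guarantees

### 6.1 Bounding trees

*Proof of Theorem 2.* Put $\theta=(\epsilon/(24(C+1)))^2$. Use levels

$$t=(1+\theta)^j,\qquad0\le j\le\lceil\log_{1+\theta}\Delta\rceil.$$

**The structure for (a).** Each level has $J$ primary tables of scale $t$ and $J$ secondary tables of scale $s'=8\sqrt\theta\,t$. Each primary cell holds a subtree of a universal tree, built around its anchor with $\rho=Ct$ and $\sigma=\theta/C$. Thus $\tau=\theta t$.

The actions are scans and jumps. To perform a jump $\Phi$, we scan the anchors of all secondary cells that $\Phi(q)$ enters. This takes time $\tilde O(Dn^\zeta)$.

A query goes through the levels in increasing order, searching every primary cell it enters. After level $t$, it stops if the best point found is within $(1+\epsilon/3)t$, and returns that point. If it never stops, it returns an arbitrary point.

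**Learning method.** We train the levels in the same order. Let $Q_t$ be the sample queries that reach level $t$. A cell's universal tree is built from the members of $Q_t$ that enter it.

For $q\in Q_t$ with $r(q)\le t$, the acceptable actions are the scan of $x(q)$ and every jump with $\|\Phi(q)-x(q)\|\le s'$. Other queries have no acceptable actions and need not be covered. Apply Lemma 8 to the level's forest with $\beta_0=0$ and the size bound derived below.

**Analysis on the sample.** With probability $0.99$, at every level, all sample pairs $(q,x(q))$ within distance $t$ are served by the primary tables, and all pairs $(\Phi(q),x(q))$ within distance $s'$ are served by the secondary tables. Here we use that the jumps depend only on $X$ and the sample. With probability $0.98$, the competing tree satisfies $\sum_q\mathrm{work}_0(q)\le50mT$ on the sample. Assume both events.

We show by induction that

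$$r(q)>t/(1+\theta)\qquad\text{for all }q\in Q_t. \tag{6}$$

This holds at the first level because $r(q)\ge1$.

Suppose it holds at level $t$. For a primary cell $\Gamma$, restrict the competing tree to the points of $X\cap\Gamma$ and their ancestors. Convert it to a plan as follows.

- At an internal node $v$, obtain $\mathrm{dist}(q,G_v)$ to within $\theta t$. One probe suffices, since the distance to a halfspace or ball is a 1-Lipschitz function of an allowed probe.
- If the value is at most $(1-2\theta)t$, fork to the children of $v$.
- Otherwise fork to the jumps that Lemma 9 provides for $G_v$, where $Q'$ consists of all the cell's queries that meet the hypotheses of the lemma.
- At a leaf of the tree, scan its point.

This plan is safe for each of the cell's queries with $r(q)\le t$ and $x(q)\in\Gamma$. Indeed, an accurate execution either reaches $x(q)$, or leaves its path at a node with $\mathrm{dist}(q,G_v)>(1-3\theta)t$. In the second case one of the jumps is acceptable.

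For every query of the cell, an accurate execution descends from $v$ only if $\mathrm{dist}(q,G_v)\le(1-\theta)t<r(q)$, by (6). Its cost is therefore at most $(1+n^\zeta)\,\mathrm{work}_0(q)$. No execution reaches more than $(1+hn^\zeta)|X\cap\Gamma|$ leaves.

Apply Lemma 7 in every cell. Each database point lies in $J$ cells, and each query enters at most $J$. We obtain a forest with $\tilde O(n^{1+3\zeta})$ nodes and weight $\tilde O(n^{3\zeta}mT)$. Because all pairs are served, it covers every $q\in Q_t$ with $r(q)\le t$. The size bound can be computed without knowing the tree, so Lemma 8 finds a forest with the same guarantees.

A covered query either scans $x(q)$, or performs an acceptable jump and scans an anchor within distance

$$r(q)+(C+1)s'\le(1+\epsilon/3)t.$$

Either way it stops. This proves (6) for the next level.

Every sample query thus stops by the last level. By (6), its answer is within $(1+\epsilon/3)(1+\theta)r(q)\le(1+\epsilon)r(q)$.

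**New queries.** There are $\tilde O(1)$ levels. By Lemma 10, a new query fails with probability at most $\alpha$ and touches $\tilde O(n^{3\zeta}T)$ nodes in expectation. Each node costs $\tilde O(Dn^\zeta)$ in space and in time per touch. Since $4\zeta=\delta$, the claimed bounds follow, and they also absorb the cost of the tables. Training fails with probability less than $0.1$.

**Part (b).** Omit the jumps, and stop after level $t$ only if a point within $t$ has been found. In the plan, descend when the answer is at most $(1+\theta)t$, and otherwise abandon the branch.

This plan is safe whenever $r(q)\le t$ and $x(q)\in\Gamma$. By (6), it descends only if

$$\mathrm{dist}(q,G_v)\le(1+2\theta)t<(1+\epsilon)r(q).$$

So its cost is at most $\mathrm{work}_\epsilon(q)$. Each sample query now stops at exactly the first level with $t\ge r(q)$, having scanned $x(q)$. The rest of the proof is unchanged. $\square$

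### 6.2 Plans

*Proof of Theorem 4.* Use $J$ tables at each scale $s=1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$. Let $s(q)$ be the least scale at which $q$ enters a cell. The query *uses* every cell it enters at scale at most $2Cs(q)$. It searches these cells and returns the best point scanned, or an arbitrary point if there is none.

In a cell of scale $s$, build the universal tree from the sample queries that use it, with $\rho=Cs$ and $\sigma=\epsilon/(4C^2)$. The actions are scans. The scan of $x(q)$ is acceptable for $q$ when $x(q)$ lies in the cell, and nothing else is acceptable.

Let $s^*(q)$ be the least scale that is at least $r(q)$. With probability at least $0.96$, all of the following hold.

- Every sample pair $(q,x(q))$ is served at scale $s^*(q)$.
- The plan's total cost on the sample is at most $50mT$.
- The plan misses at most a $\beta+\alpha/3$ fraction of the sample.

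For a sample query we then have $s(q)\le s^*(q)<2r(q)\le2Cs(q)$. So $q$ uses a cell containing $x(q)$. Moreover, every cell it uses has $\rho<4C^2r(q)$, and hence $\tau<\epsilon r(q)$.

It follows that $\tau$-accurate executions in these cells cost at most $\mathrm{cost}(q)$. If $q$ is not missed, the plan is also safe for $q$ in the cell containing $x(q)$.

Apply Lemma 7 to each cell $\Gamma$ with $N=F|X\cap\Gamma|$. This gives a forest with $\tilde O(Fn^{1+2\zeta})$ nodes and weight $\tilde O(n^{2\zeta}m(T+1))$. It covers all but a $\beta+\alpha/3$ fraction of the sample.

Lemma 8, with $\alpha_0=\alpha/3$, finds a forest that covers all but a $\beta+2\alpha/3$ fraction, at the price of a factor $\tilde O(1/\alpha)$ in size and weight. Lemma 10 transfers these guarantees to $\mathcal D$. Multiplying by the cost $\tilde O(Dn^\zeta)$ per node completes the proof. $\square$

## 7 Conclusion

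Sample queries and polynomial training time suffice to match the time and space exponents of the best shallow bounding tree, up to any fixed $\delta$. The price is a small failure rate, a polylogarithmic dependence on the range of NN distances, and a factor $1+\epsilon$ in either the answer or the tree's search radius. This supports the suggestion in [1] that a structure designed for learning could yield stronger results than tuning an existing one.

The polynomial degrees are very large, and we make no claim of practicality. We do not know whether the degree of the training time can be made independent of $\epsilon$ and $\delta$. Our results also do not match trees of polynomial depth, or oblique trees pruned by the distance to the whole cell, or trees that neither backtrack nor have a margin.
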